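\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\Row}{\mathrm{Row}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Optimistic bilevel linear optimization stays in NP under\\
  leader-dependent matrices of bounded slice rank,\\
  while the pessimistic problem becomes $\ER$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
  Bilevel linear optimization belongs to NP and has an efficiently
  computable ``big~M'' when the leader acts only on the follower's
  right hand side. We determine how far this remains true when all
  data of the follower, including the constraint matrix, depend
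  affinely on the leader's decision. The dependence of the matrix is
  described by a tensor, and we classify all classes of tensors that
  are closed under linear substitutions. If the slice rank is bounded
  on the class, the optimistic problem belongs to NP, a correct big~M
  can be computed in polynomial time, and the decision version has an
  exact KKT-based mixed-integer linear reformulation of polynomial
  size, although all solutions may be irrational. For every other
  class, the problem is $\ER$-complete and no big~M of polynomial
  encoding length exists. The same dichotomy holds for the pessimistic
  problem with a fixed number of coupling constraints. With
  arbitrarily many, the slice rank must be replaced by the number of
  independent leader parameters in the matrix. In particular, one
  leader-dependent row or column leaves the optimistic problem in NP
  but makes the pessimistic problem $\ER$-complete.
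\end{abstract}

\section{Introduction}

We study bilevel problems in which the follower solves a linear
program all of whose data may be influenced by the leader. The input
consists of rational matrices~$A,B$, rational vectors~$a,c$, and
affine maps $d,q\colon\R^n\to\R^m$, $h\colon\R^n\to\R^r$, and
$W\colon\R^n\to\R^{r\times m}$ with rational coefficients. The problem
reads
\begin{equation}\label{blp}\tag{BLP}
\begin{array}{ll}
  \min & c^\top x+d(x)^\top y\\
  \textnormal{s.t.} & Ax+By\ge a\\
  & y \text{ is an optimal solution of (LL)}\;,
\end{array}
\end{equation}
where the lower level problem for the leader's decision~$x\in\R^n$ is
\begin{equation}\label{ll}\tag{LL}
\begin{array}{ll}
  \min & q(x)^\top y\\
  \textnormal{s.t.} & W(x)y=h(x),~y\ge 0\;.
\end{array}
\end{equation}
The rows of~$Ax+By\ge a$ that contain~$y$ are the \emph{coupling
constraints}; we assume that these are the first~$k$ rows. In the
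\emph{optimistic} scenario, the leader selects among the optimal
solutions of~\eqref{ll}. In the \emph{pessimistic} scenario, all of
them must satisfy the coupling constraints, and the worst one
determines the leader's cost. In either scenario, $x$ is infeasible
if~\eqref{ll} has no optimal solution.

In the classical problem, only~$h$ depends on~$x$. This case is
strongly NP-hard~\cite{hansen}. Buchheim~\cite{buchheim} proved that
it belongs to NP in both scenarios. His certificates are bases, and
his argument rests on the fact that their reduced costs are
independent of~$x$. In the optimistic scenario, membership can also be
derived from a formulation with a single quadratic inequality;
see~\cite{vavasis,abasu,poss}. Neither argument applies when~$W$
depends on~$x$. Such a dependence arises, for example, when the leader
sets the prices in a budget constraint (a row of~$W$), designs a
product that the follower can use (a column of~$W$), or chooses an
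efficiency that appears in many constraints. Two extreme cases were
settled recently. Boveroux et al.~\cite{boveroux} showed that it is
NP-complete to optimize the value of a linear program over a single
scalar parameter in its matrix. Poss et al.~\cite{poss} showed that
robust linear optimization, a close relative of the pessimistic
problem, is complete for the existential theory of the reals~$\ER$
when the matrix of the uncertainty set depends on the decision without
restriction. The class~$\ER$ contains NP and is believed to be larger.

The question of membership in NP is tied to the standard solution
method~\cite{fortuny}. It replaces~\eqref{ll} by its
Karush-Kuhn-Tucker (KKT) conditions, which in the optimistic scenario
gives
\begin{equation}\label{kkto}\tag{KKT-O}
\begin{array}{ll}
  \min & c^\top x+d(x)^\top y\\
  \textnormal{s.t.} & Ax+By\ge a\\
  & W(x)y=h(x),~s=q(x)-W(x)^\top\lambda\\
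  & 0\le y\perp s\ge 0\;,
\end{array}
\end{equation}
where~$y\perp s$ means~$y_js_j=0$ for all~$j$. This condition is then
modeled by $y_j\le M\chi_j$ and $s_j\le M(1-\chi_j)$ with
binary~$\chi_j$. It is hard to verify that a given~$M$ is large
enough~\cite{kleinert}, but in the classical case some correct~$M$ can
be computed in polynomial time~\cite{buchheim}. For nonlinear lower
levels, even extremely small feasibility tolerances can lead to
completely wrong answers~\cite{beck}.

We determine for which kinds of leader influence short certificates
and short big~M's exist. The maps~$d$, $q$, and~$h$ turn out to be
irrelevant. The answer depends on the \emph{interaction tensor}
$$T(x,y,\lambda):=\lambda^\top\big(W(x)-W(0)\big)y\;.$$
Here and below, a tensor is a trilinear form with rational
coefficients. A \emph{slice} is a product of a real linear form~$\ell$
and a real bilinear form~$\beta$ of one of the types
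$$\ell(x)\beta(y,\lambda)\;,\qquad \ell(y)\beta(x,\lambda)\;,\qquad
\ell(\lambda)\beta(x,y)\;.$$
We call these \emph{leader slices}, \emph{column slices}, and
\emph{row slices}. The \emph{slice rank} of~$T$, introduced by
Tao~\cite{tao} in additive combinatorics, is the least number of
slices with sum~$T$. The \emph{leader rank} of~$T$ is the least number
of leader slices with sum~$T$, i.e., the rank of the linear
map~$x\mapsto W(x)-W(0)$. Each of the three examples above has slice
rank one, but the first two can have arbitrarily large leader rank.

A \emph{restriction} of~$T$ is a tensor~$T(Ux,Vy,Z\lambda)$ with
rational matrices~$U,V,Z$. A non-empty class~$\mathcal T$ of tensors
is \emph{closed} if it contains all restrictions of its members. This
means that the class is invariant under changing coordinates, deleting
variables, and adding variables that do not occur in the
tensor. Consider the instances of~\eqref{blp} with interaction tensor
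in a closed class~$\mathcal T$, and define the \emph{relevant rank} by
the following table.
\begin{center}
\begin{tabular}{l|l}
  setting & relevant rank\\\hline
  optimistic & slice rank\\
  pessimistic, $k$ bounded by a constant & slice rank\\
  pessimistic, $k$ arbitrary & leader rank
\end{tabular}
\end{center}
In each of the three settings, we prove the following dichotomy.
\begin{itemize}
\item If the relevant rank is bounded on~$\mathcal T$, the decision
  version belongs to NP, a correct big~M can be computed in polynomial
  time, and the decision version has an exact KKT-based mixed-integer
  linear reformulation of polynomial size (Theorems~\ref{thm_np},
  \ref{thm_m}, and~\ref{thm_milp}).
\item Otherwise, the decision version is $\ER$-complete and correct
  big~M's need superpolynomial encoding length
  (Theorem~\ref{thm_hard}). The latter holds without any
  complexity-theoretic assumption.
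\end{itemize}
Classical bilevel linear optimization is the case of rank zero. In
that case, pessimistic problems can be rewritten as optimistic
ones~\cite{henke}, although the two scenarios differ when the number
of follower constraints is fixed~\cite{ketkov}. Our results show that
at slice rank one, the first is $\ER$-complete while the second is
still in NP.

The main difficulty on the positive side is that~\eqref{kkto} contains
unboundedly many linearly independent quadratic equations even at
slice rank one. We show that, nevertheless, some solution can be
approached along a rational map of polynomial degree in a bounded
number of variables. For this we adapt the perturbation technique that
Grigoriev and Pasechnik~\cite{gp}, following Barvinok~\cite{barvinok},
developed for a fixed number of quadratic equations. Our certificates
are nearly feasible rational points, as used by Bienstock et
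al.~\cite{bdh} in fixed dimension. We prove membership in NP in
Section~\ref{sec_np}, derive the bounds and the reformulation in
Section~\ref{sec_m}, and treat unbounded rank in
Section~\ref{sec_hard}.

\section{Membership in NP for bounded rank}\label{sec_np}

Let~$\alpha\in\R$. In the optimistic scenario, we call~$x$
\emph{$\alpha$-admissible} if some optimal solution~$y$ of~\eqref{ll}
satisfies~$Ax+By\ge a$ and $c^\top x+d(x)^\top y\le\alpha$. In the
pessimistic scenario, we require that~\eqref{ll} has an optimal
solution and that all its optimal solutions satisfy these
inequalities. The \emph{value} of~$x$ is the infimum of all
such~$\alpha$, and~$x$ is feasible if there is at least one.

\medskip

\underbar{Decision version of~\eqref{blp}, either scenario}\\[-4ex]
\begin{tabbing}
  Given: \, \= The data of~\eqref{blp} and a threshold~$\alpha\in\Q$.\\[1ex]
  Task: \> Decide whether an $\alpha$-admissible~$x\in\R^n$ exists.
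\end{tabbing}
Conditions on the interaction tensor are understood as promises on the
input; no decomposition into slices needs to be supplied. All norms
are maximum norms, and logarithms are binary.

We first need a pessimistic counterpart of~\eqref{kkto}. As
in~\cite{zeng,buchheim,henke}, we use a separate worst-case response
for the objective and for each coupling constraint. The point to
observe is that a single multiplier~$\gamma$ for the follower's
objective serves all of them. Let~$A_i$ and~$B_i$ be the rows of~$A$
and~$B$, and put $d^0(x):=-d(x)$ and $d^i(x):=B_i^\top$
for~$i=1,\dots,k$. Consider
\begin{equation}\label{kktp}\tag{KKT-P}
\begin{array}{lll}
  \min & c^\top x+d(x)^\top y^0\\
  \textnormal{s.t.} & A_ix+B_iy^i\ge a_i & i=1,\dots,k\\
  & A_ix\ge a_i & i>k\\
  & s=q(x)-W(x)^\top\lambda\\
  & W(x)y^i=h(x),~s^i=d^i(x)+\gamma q(x)-W(x)^\top\lambda^i & i=0,\dots,k\\
  & 0\le y^i\perp s\ge 0,~0\le y^i\perp s^i\ge 0 & i=0,\dots,k\;.
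\end{array}
\end{equation}
By \emph{the KKT problem} we mean~\eqref{kkto} or~\eqref{kktp},
according to the scenario.

\begin{lemma}\label{lem_kkt}
  A vector~$x$ is $\alpha$-admissible if and only if it extends to a
  feasible solution of the KKT problem with objective value at
  most~$\alpha$.
\end{lemma}
\begin{proof}
  In the optimistic scenario, this is complementary slackness. For the
  pessimistic scenario, fix~$x$ and drop it from the notation. In a
  feasible solution of~\eqref{kktp}, the vector~$y^i$ minimizes
  both~$q^\top y$ and~$(d^i+\gamma q)^\top y$ over the feasible set
  of~\eqref{ll}. Hence it minimizes~$(d^i)^\top y$ over the optimal
  solutions of~\eqref{ll}, which proves sufficiency.

  Now let~$x$ be $\alpha$-admissible. Let~$v$ be the optimal value
  of~\eqref{ll} and let~$\lambda$ be an optimal dual solution with
  slack~$s$. For each~$i$, the linear program
  $$\min\{(d^i)^\top y\mid Wy=h,~q^\top y\le v,~y\ge 0\}$$
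  is feasible and bounded. Let~$y^i$ be an optimal solution. Then
  $y^i\perp s$, and duality yields~$\gamma_i\ge0$
  and~$\bar\lambda^i$ such that $\bar s^i:=d^i+\gamma_iq-W^\top\bar\lambda^i$
  satisfies~$y^i\perp\bar s^i\ge 0$. Put~$\gamma:=\max_i\gamma_i$ and
  $\lambda^i:=\bar\lambda^i+(\gamma-\gamma_i)\lambda$. Then
  $s^i=\bar s^i+(\gamma-\gamma_i)s$ satisfies~$y^i\perp s^i\ge 0$.
\end{proof}

Next, we need a short rational decomposition into slices. The
obstruction is the tensor
$$\textstyle\Diag_\sigma:=\sum_{i=1}^\sigma x_iy_i\lambda_i\;,$$
which has slice rank~$\sigma$; see~\cite{tao}
and~\cite[Theorem~4.1]{kmz}. That every tensor without this
restriction has slice rank~$O(\sigma^2)$ follows from results of Chen
and Ye~\cite{chenye} and of Cohen and Moshkovitz~\cite{cm}. We give a
direct proof of an algorithmic version. As in~\cite{cm}, the slices
are obtained by differentiation.

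\begin{lemma}\label{lem_dec}
  Given a tensor~$T$ and an integer~$\sigma\ge1$, one can compute, in
  time polynomial in~$\sigma$ and the encoding length of~$T$, either
  matrices that restrict~$T$ to~$\Diag_\sigma$, or a decomposition
  of~$T$ into at most~$\sigma^2+2\sigma-3$ rational slices.
\end{lemma}
\begin{proof}
  Define~$T(u,v)\in\R^r$ by~$\lambda^\top T(u,v)=T(u,v,\lambda)$. We
  maintain integer vectors~$u_1,\dots,u_\sigma$
  and~$v_1,\dots,v_\sigma$, initially zero, and the matrix~$G$ with
  the~$\sigma^2$ columns~$T(u_i,v_j)$. A \emph{move} replaces one
  pair~$u_i,v_j$ by~$u_i+te$, $v_j+t'e'$, where~$e,e'$ are unit
  vectors and~$t,t'\in\{0,\dots,\sigma\}$. As long as some move
  increases the rank of~$G$, we perform it. There are polynomially
  many candidates in each step, at most~$\sigma^2$ steps are made, and
  all entries of the vectors remain bounded by~$\sigma^3$.

  If the final rank is~$\sigma^2$, we can solve for
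  vectors~$w_1,\dots,w_\sigma$ such that~$w_l^\top T(u_i,v_j)$ is one
  for~$i=j=l$ and zero otherwise. The matrices with columns~$u_i$,
  $v_j$, and~$w_l$ restrict~$T$ to~$\Diag_\sigma$.

  Otherwise, let~$\mathcal B$ index a maximal set of linearly
  independent columns of~$G$. After renumbering, we
  have~$(1,1)\notin\mathcal B$. Regard~$u_1$ and~$v_1$ as variables
  near their final values and consider
  \begin{equation}\label{eq_dep}
    \textstyle T(u_1,v_1)=\sum_{(i,j)\in\mathcal B}c_{ij}(u_1,v_1)\,T(u_i,v_j)\;.
  \end{equation}
  Choose~$|\mathcal B|$ rows in which the columns in~$\mathcal B$ form
  a regular matrix, and define the rational functions~$c_{ij}$ by
  requiring~\eqref{eq_dep} in these rows. Fix unit vectors~$e,e'$ and
  substitute~$u_1+te$ and~$v_1+t'e'$. Every minor of~$G$ of
  order~$|\mathcal B|+1$ has degree at most~$\sigma$ in each of~$t$
  and~$t'$ and vanishes on~$\{0,\dots,\sigma\}^2$, so it vanishes
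  identically. Hence~\eqref{eq_dep} holds in all rows for small~$t$
  and~$t'$.

  At the final point, let~$\ell_i(x)$ be the derivative of~$c_{i1}$
  with respect to~$u_1$ in direction~$x$, let~$\ell'_j(y)$ be the
  derivative of~$c_{1j}$ with respect to~$v_1$ in direction~$y$, and
  let~$\beta_{ij}(x,y)$ be the mixed second derivative of~$c_{ij}$.
  These forms can be computed by solving rational linear
  systems. Applying $\partial_t\partial_{t'}$ to~\eqref{eq_dep}
  at~$t=t'=0$ gives
  $$T(x,y)=\sum_{(i,1)\in\mathcal B}\ell_i(x)T(u_i,y)
  +\sum_{(1,j)\in\mathcal B}\ell'_j(y)T(x,v_j)
  +\sum_{(i,j)\in\mathcal B}\beta_{ij}(x,y)T(u_i,v_j)$$
  for all unit vectors~$x=e$ and~$y=e'$, and thus for all~$x,y$ by
  bilinearity. Multiplication by~$\lambda^\top$ yields at
  most~$2(\sigma-1)+\sigma^2-1$ slices.
\end{proof}

Restrictions do not increase the slice rank. If~$T$ has slice rank at
most~$\rho$, the choice~$\sigma=\rho+1$ therefore produces a
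decomposition into at most~$\rho^2+4\rho$ rational slices.

Such a decomposition gives the KKT problem a special shape. Consider
a problem
\begin{equation}\label{cp}\tag{CP}
  \min\{f(z)\mid z\in\R^\nu,~g_i(z)\ge 0\text{ for all }i,~
  z_jz_l=0\text{ for all }(j,l)\in E\}\;.
\end{equation}
We say that it has \emph{width}~$\kappa\ge1$ if it comes with linear
forms~$\ell_1,\dots,\ell_\kappa$ and quadratic
forms~$p_1,\dots,p_\kappa$, and with a representation of
each~$g\in\{f,g_1,g_2,\dots\}$ as
\begin{equation}\label{eq_width}
  \textstyle g=g^{(0)}+\sum_{j=1}^\kappa\ell_j\,g^{(j)}+\sum_{j=1}^\kappa c_{g,j}\,p_j\;,
\end{equation}
where the~$g^{(j)}$ are affine functions and the~$c_{g,j}$ are
scalars. The set~$E$ is arbitrary. After scaling, we always assume
that all coefficients in these representations are integers of
absolute value less than~$2^\tau$, where~$\tau\ge1$; we then say that
they have \emph{bit size}~$\tau$. By~$N\ge2$ we denote a common upper
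bound on~$\nu$, $\kappa$, and the number of inequalities.

\begin{lemma}\label{lem_width}
  Let the interaction tensor be given as a sum of~$\rho_1$ rational
  leader slices and~$\rho_2$ rational row or column slices. Then one
  can write~\eqref{kkto} with width~$1+\rho_1+\rho_2$
  and~\eqref{kktp} with width~$1+\rho_1+(k+2)\rho_2$ in polynomial time.
\end{lemma}
\begin{proof}
  The quadratic parts of the entries of~$W(x)y$ and~$W(x)^\top\lambda$
  are the partial derivatives of~$T$ with respect to~$\lambda$
  and~$y$. A leader slice~$\ell(x)\beta(y,\lambda)$ contributes
  products of~$\ell(x)$ with linear forms. A column
  slice~$\ell(y)\beta(x,\lambda)$ contributes products of~$\ell(y)$
  with linear forms, and scalar multiples of~$\beta(x,\lambda)$. A row
  slice~$\ell(\lambda)\beta(x,y)$ contributes products
  of~$\ell(\lambda)$ with linear forms, and scalar multiples
  of~$\beta(x,y)$. One more quadratic form covers the
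  objective. In~\eqref{kktp}, the forms~$\ell(x)$ are shared by all
  copies of~$y$ and~$\lambda$, each form coming from a row or column
  slice is needed at most~$k+2$ times, and the linear form~$\gamma$
  covers the terms~$\gamma q(x)$.
\end{proof}

The next lemma takes the place of the basic solutions used in the
linear case. If the values of all~$\ell_j$ and~$p_j$ are prescribed,
what remains of~\eqref{cp} is a polytope intersected with~$\kappa$
quadrics. On a smallest face meeting the quadrics, the inequalities
play no role, so that a solution is a limit of unconstrained critical
points. A diagonal perturbation in the style of~\cite{gp} ensures that
these points are determined by few parameters.

\begin{lemma}\label{lem_par}
  Assume that~\eqref{cp} has width~$\kappa$, that~$E=\emptyset$, and
  that an optimal solution exists. Then there are integer
  polynomials~$Z_0,\dots,Z_\nu$ in at most~$4\kappa+3$ variables, of
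  degree~$N^{O(1)}$ and bit size~$\tau N^{O(1)}$, such that some
  optimal solution lies in the closure of the image of the map
  $\zeta:=(Z_1,\dots,Z_\nu)/Z_0$, defined where~$Z_0\neq0$.
\end{lemma}
\begin{proof}
  Introduce parameters $\theta=(t,\omega,R,\alpha)\in\R^\kappa\times\R^\kappa\times\R\times\R$.
  For~$g$ as in~\eqref{eq_width}, let~$\hat g(\theta,z)$ arise by
  replacing~$\ell_j$ with~$t_j$ and~$p_j$ with~$\omega_j$. Then
  $$P(\theta):=\{z\mid \|z\|\le R,~\ell(z)=t,~\hat f(\theta,z)\le\alpha,~
  \hat g_i(\theta,z)\ge0\text{ for all }i\}$$
  is a polytope, described by linear constraints with coefficients
  affine in~$\theta$. Take an optimal solution~$z^*$ and put
  $\theta^*:=(\ell(z^*),p(z^*),\|z^*\|,f(z^*))$. Call~$z\in P(\theta^*)$
  \emph{good} if~$p(z)=p(z^*)$. Every good point is an optimal
  solution, and~$z^*$ is good. Let~$F$ be a face of~$P(\theta^*)$ of
  least dimension that contains a good point, and let~$e:=\dim F$. All
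  good points of~$F$ lie in its relative interior.

  Choose~$\nu-e$ linearly independent constraints of~$P(\theta^*)$
  that are tight on~$F$, and a set~$J$ of~$e$ coordinates that
  parametrize the affine hull of~$F$. For variable~$\theta$, turn the
  chosen constraints into equations and add the equations~$z_J=w$. The
  determinant~$\Delta(\theta)$ of this square system is non-zero
  at~$\theta^*$. By Cramer's rule, its solution~$\varphi(\theta,w)$ is
  affine in~$w$, and~$\Delta\varphi$ is a vector of integer
  polynomials. If~$e=0$, we can take~$\zeta=\varphi$, so assume~$e\ge1$.
  The map~$\varphi(\theta^*,\cdot)$ identifies~$F$ with a
  full-dimensional polytope~$F'\subseteq\R^e$. Write
  $$r_j(\theta,w):=p_j(\varphi(\theta,w))-\omega_j
  =w^\top H_j(\theta)w+2u_j(\theta)^\top w+r_j(\theta,0)$$
  with symmetric~$H_j(\theta)$. The entries of~$2\Delta^2H_j$
  and~$2\Delta^2u_j$ are integer polynomials.

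  Let~$D:=\mathrm{diag}(1,\dots,e)$, with powers~$D^j$. For~$\eps>0$,
  let~$w_\eps$ minimize
  $$\psi_\eps(w):=\tfrac12\textstyle\sum_{j=1}^\kappa
  \big(r_j(\theta^*,w)+\eps\,w^\top D^jw\big)^2+\eps\,w^\top w$$
  over~$F'$. As~$\eps\to0$, these functions converge uniformly on~$F'$
  to~$\psi_0$, whose minimizers correspond exactly to the good points
  of~$F$. We can thus fix a sequence~$\eps\to0$ along which~$w_\eps$
  converges to some~$\bar w$ with~$\varphi(\theta^*,\bar w)$
  good. Since~$\bar w$ lies in the interior of~$F'$, we may assume
  that all~$w_\eps$ do, so that~$\nabla\psi_\eps(w_\eps)=0$. With
  $\mu_j:=r_j(\theta^*,w_\eps)+\eps\,w_\eps^\top D^jw_\eps$, this
  states that~$\theta=\theta^*$ and~$w=w_\eps$ satisfy
  \begin{equation}\label{eq_crit}
    K(\theta,\eps,\mu)\,w=-\sum_{j=1}^\kappa\mu_ju_j(\theta)\;,\qquad
    K(\theta,\eps,\mu):=\eps I+\sum_{j=1}^\kappa\mu_j\big(H_j(\theta)+\eps D^j\big)\;.
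  \end{equation}

  We claim that, for all but finitely many~$\eps$, the
  matrix~$K(\theta^*,\eps,\mu)$ has rank at least~$e-\kappa$ for
  \emph{every}~$\mu$. To see this, consider the points
  $((\eps_0:\eps_1),(\mu_0:\dots:\mu_\kappa))$ of the product of
  complex projective spaces~$\mathbb P^1\times\mathbb P^\kappa$ at
  which
  $$\textstyle\eps_1\mu_0I+\sum_{j=1}^\kappa\mu_j\big(\eps_0H_j(\theta^*)+\eps_1D^j\big)$$
  has rank less than~$e-\kappa$. They form a Zariski closed set, and
  the projection of such a set to~$\mathbb P^1$ is Zariski
  closed~\cite[Theorem~3.12]{harris}. At~$(\eps_0:\eps_1)=(0:1)$, the
  matrix is diagonal with entries~$\sum_{j=0}^\kappa\mu_ji^j$
  for~$i=1,\dots,e$. At most~$\kappa$ of these vanish, as they are
  values of a non-zero polynomial of degree at most~$\kappa$. So the
  projection misses~$(0:1)$ and is therefore finite. Setting
  $\eps_0=\mu_0=1$ proves the claim.

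  After passing to a subsequence, one fixed square submatrix of~$K$ of
  order~$\max\{e-\kappa,0\}$ is regular along the entire sequence. Let~$\xi$
  consist of the at most~$\kappa$ coordinates of~$w$ that do not
  belong to its columns. Multiply~\eqref{eq_crit} by~$2\Delta^2$ and
  solve the rows of the submatrix for the other coordinates by
  Cramer's rule. This expresses~$w$ as a rational function
  of~$(\theta,\eps,\mu,\xi)$, and substituting it into~$\varphi$
  defines~$\zeta$. The common denominator~$Z_0$ is the product
  of~$\Delta$ and the chosen minor of~$2\Delta^2K$, so it does not
  vanish along the sequence. Hence the image of~$\zeta$ contains the
  points~$\varphi(\theta^*,w_\eps)$, which converge to a good point.

  The polynomials~$Z_i$ result from two applications of Cramer's rule
  to systems of order at most~$N$, and the entries of~$D^j$ are at
  most~$N^N$. Since the sum of the absolute values of the coefficients
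  of a polynomial is subadditive and submultiplicative, the stated
  bounds follow.
\end{proof}

We can now apply quantifier elimination in~$O(\kappa)$ variables. We
use the following special case of~\cite[Theorem~14.16]{bpr}. Consider
a prenex formula over the reals with at most two free variables and at
most two quantifier blocks, of sizes at most~$k_1$ and~$k_2$, whose
polynomials have degree at most~$\Gamma\ge2$ and integer coefficients
of bit size~$\tau'$. It is equivalent to a quantifier-free formula
whose polynomials have degree~$\Gamma^{O(k_1k_2)}$ and bit
size~$\tau'\Gamma^{O(k_1k_2)}$. We also use Cauchy's bound: the
non-zero roots of a non-zero univariate integer polynomial of bit
size~$\tau'$ have absolute values between~$2^{-\tau'}$ and~$2^{\tau'}$.

\begin{lemma}\label{lem_qe}
  Under the assumptions of Lemma~\ref{lem_par}, some optimal solution
  has norm at most~$2^{\tau N^{O(\kappa)}}$, and the optimal
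  value~$\alpha^*$ is either zero or satisfies
  $|\alpha^*|\ge2^{-\tau N^{O(\kappa)}}$.
\end{lemma}
\begin{proof}
  Let~$\Phi(R,\alpha)$ be the formula
  $$\forall\eta>0~\exists v\colon~Z_0(v)\neq0,~\|\zeta(v)\|\le R+\eta,~
  f(\zeta(v))\le\alpha+\eta,~g_i(\zeta(v))\ge-\eta\text{ for all }i\;,$$
  where denominators are cleared by multiplying with~$Z_0^2$. By
  compactness, $\Phi(R,\alpha)$ implies that~\eqref{cp} has a feasible
  solution with~$\|z\|\le R$ and~$f(z)\le\alpha$. By
  Lemma~\ref{lem_par}, $\Phi(R,\alpha^*)$ holds for some~$R$. The
  quantifier blocks have sizes~$1$ and at most~$4\kappa+3$, so~$\Phi$
  is equivalent to a quantifier-free formula~$\Phi'$ of
  degree~$N^{O(\kappa)}$ and bit size~$\tau N^{O(\kappa)}$. Now
  consider
  $$\exists R\colon\Phi'(R,\alpha)\qquad\text{and}\qquad
  \exists\alpha~\forall R',\alpha'\colon\Phi'(R,\alpha)\wedge
  \big(\Phi'(R',\alpha')\Rightarrow\alpha'\ge\alpha\big)\;.$$
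  Both formulas have at most four variables, so a second elimination
  describes them by univariate polynomials of bit
  size~$\tau N^{O(\kappa)}$. The first formula
  defines~$[\alpha^*,\infty)$. The second defines the set of all~$R$
  with~$\Phi(R,\alpha^*)$, which is a non-empty interval of
  non-negative numbers that is unbounded from above. The finite
  endpoint of either interval is a root of a non-zero polynomial in
  its description, since otherwise all signs would be constant near
  it. Cauchy's bound gives both assertions.
\end{proof}

We call a point \emph{$\delta$-feasible} for~\eqref{cp} if it
satisfies~$g_i(z)\ge-\delta$ for all~$i$ and satisfies the
constraints~$z_jz_l=0$ exactly. The following result is independent of
the bilevel structure.

\begin{theorem}\label{thm_cp}
  There is an absolute integer constant~$C$ with the following
  property. Let~\eqref{cp} have width~$\kappa$, let~$b\ge0$ be an
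  integer, and put
  $$M:=2^{\tau N^{C\kappa}}\;,\qquad\delta_b:=(2^bM)^{-N^{C\kappa}}\;.$$
  \begin{itemize}
  \item[(a)] If~\eqref{cp} has a feasible solution, it has one of norm
    at most~$M$. The same holds for optimal solutions.
  \item[(b)] Every $\delta_b$-feasible point of norm at most~$M$ has
    distance at most~$2^{-b}$ from a feasible solution. In particular,
    \eqref{cp} is feasible if such a point exists.
  \end{itemize}
\end{theorem}
\begin{proof}
  For~(a), let~$z^*$ be optimal. Replace the constraints indexed
  by~$E$ with the equations~$z_j=0$ for all~$j$ with~$z^*_j=0$. The
  new feasible set contains~$z^*$ and is contained in the old one, so
  Lemma~\ref{lem_qe} gives the claim if~$C$ is large enough. For
  feasible solutions, take~$f=0$.

  For~(b), let~$\tilde z$ be the given point, and round its entries to
  nearest multiples of~$2^{-b-1}$ to obtain~$z^\circ$. Consider the
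  problem of minimizing~$\eta\ge0$ subject to
  $$g_i(z)+\eta\ge0\text{ for all }i\;,\qquad\|z-z^\circ\|\le2^{-b-1}\;,\qquad
  z_j=0\text{ whenever }\tilde z_j=0\;.$$
  The point~$(\tilde z,\delta_b)$ is feasible, and the minimum is
  attained by compactness. The problem has width~$\kappa$, at
  most~$6N$ variables and inequalities, and bit size~$\log M+b+2$
  after scaling the box constraints. By Lemma~\ref{lem_qe}, its
  optimal value is zero or at least
  $2^{-(\log M+b+2)(6N)^{O(\kappa)}}$. For large enough~$C$, this
  number exceeds~$\delta_b$. The optimal value is therefore zero, and
  a minimizer is feasible for~\eqref{cp} and has distance at
  most~$2^{-b}$ from~$\tilde z$.
\end{proof}

\begin{theorem}\label{thm_np}
  Fix integers~$\rho,k_0\ge0$. The decision version of~\eqref{blp}
  belongs to NP
  \begin{itemize}
  \item[(i)] in the optimistic scenario, for slice rank at most~$\rho$;
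  \item[(ii)] in the pessimistic scenario, for slice rank at
    most~$\rho$ and at most~$k_0$ coupling constraints;
  \item[(iii)] in the pessimistic scenario, for leader rank at
    most~$\rho$.
  \end{itemize}
\end{theorem}
\begin{proof}
  In cases~(i) and~(ii), Lemma~\ref{lem_dec} provides a decomposition
  into at most~$\rho^2+4\rho$ slices. In case~(iii), Gaussian
  elimination provides one into at most~$\rho$ leader slices. By
  Lemma~\ref{lem_width}, we can in each case write the KKT problem
  with bounded width in polynomial time. Add the constraint that the
  objective value is at most~$\alpha$, which does not change the
  width. By Lemma~\ref{lem_kkt}, the resulting problem~\eqref{cp} is
  feasible exactly for yes-instances.

  The numbers~$M$ and~$\delta_0$ of Theorem~\ref{thm_cp} have
  polynomial encoding length. The certificate is a rational
  $\delta_0$-feasible point of norm at most~$M$. It is checked by
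  evaluating the constraints, and by part~(b) it exists only for
  yes-instances. Conversely, a yes-instance has a feasible solution of
  norm at most~$M$ by part~(a). On the box~$\|z\|\le M+1$, the
  quadratic polynomials~$f$ and~$g_i$ have a common Lipschitz
  constant~$\Lambda\ge1$ with~$\log\Lambda=O(\log M)$. Rounding the
  solution towards zero after~$\lceil\log(\Lambda/\delta_0)\rceil$
  binary places preserves all zero entries and yields a certificate of
  polynomial size.
\end{proof}

The certificate cannot in general be an exactly feasible rational
point. If the follower's constraints are~$y=x$, $xy=2$, and~$y\ge0$,
then a single entry of~$W$ depends on~$x$, and~$x=\sqrt2$ is the only
feasible decision.

\section{Bilevel-correct bounds and linear reformulations}\label{sec_m}

We call~$M$ \emph{bilevel-correct} if bounding the absolute values of
all variables of the KKT problem by~$M$ retains a feasible solution,
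if one exists, and an optimal solution, if one exists. In particular,
such an~$M$ can be used to linearize the complementarity constraints.
Our lower bounds will hold even when only the variables in these
constraints are bounded.

\begin{theorem}\label{thm_m}
  In each case of Theorem~\ref{thm_np}, a bilevel-correct~$M$ can be
  computed in polynomial time. If an optimistic instance is given
  together with a decomposition into~$\rho\ge1$ rational slices, with
  total encoding length~$L$, one can choose~$\log M=L^{O(\rho)}$.
\end{theorem}
\begin{proof}
  Write the KKT problem in the form~\eqref{cp} as in the proof of
  Theorem~\ref{thm_np}, and take~$M$ from Theorem~\ref{thm_cp}. For
  the second assertion, Lemma~\ref{lem_width} gives~$\kappa=\rho+1$,
  with~$\tau$ and~$N$ polynomial in~$L$.
\end{proof}

The exponent must grow linearly with~$\rho$, even when all
bilevel-feasible points lie in the unit cube. For
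integers~$\rho,\sigma\ge2$, let the leader have
variables~$x_1,\dots,x_\rho$, objective zero, and the
constraint~$x_1=1/2$. The follower minimizes~$v$ over non-negative
variables~$y_{ji},v,v'$ subject to~$x_\rho v-v'=x_\rho$ and
$$y_{j0}=1\;,\qquad y_{ji}=x_jy_{j,i-1}\quad(i=1,\dots,\sigma)\;,\qquad
y_{j\sigma}=x_{j+1}$$
for~$j=1,\dots,\rho-1$. This instance has~$\rho$ leader slices and
encoding length polynomial in~$\rho\sigma$. Its only feasible solution
has~$x_j=2^{-\sigma^{j-1}}$, $v=1$, and~$v'=0$. Since~$v>0$, the
multiplier of the equation~$x_\rho v-v'=x_\rho$ is~$1/x_\rho$, and
this is also the entry of~$s$ belonging to~$v'$. Hence every
bilevel-correct~$M$ satisfies~$\log M\ge\sigma^{\rho-1}$.

The KKT problem still contains bilinear terms, each involving an entry
of~$x$. A common way to remove them is to replace~$x$ by a finite
binary expansion~\cite{pereira}, which in general is only a heuristic
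approximation. Since optimal values can be irrational, no rational
mixed-integer linear program can always reproduce them. With
polynomially many digits and a suitable tolerance, however, the
decision version is reproduced exactly.

\begin{theorem}\label{thm_milp}
  In each case of Theorem~\ref{thm_np}, given also a
  rational~$\eps\in(0,1)$, one can construct in polynomial time a
  KKT-based mixed-binary linear program with the following properties.
  \begin{itemize}
  \item[(a)] It is feasible if and only if~\eqref{blp} is feasible. If
    the threshold~$\alpha$ is included as a constraint in the
    construction, it is feasible exactly for the yes-instances of the
    decision version.
  \item[(b)] If no threshold is included and~\eqref{blp} attains its
    optimal value~$\alpha^*\in\R$, then the optimal value of the
    program differs from~$\alpha^*$ by at most~$\eps$. Moreover, the
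    $x$-part of each of its optimal solutions has distance at
    most~$\eps$ from an exactly feasible decision of value at
    most~$\alpha^*+\eps$.
  \end{itemize}
\end{theorem}
\begin{proof}
  Write the KKT problem, with or without the threshold, in the
  form~\eqref{cp} with bounded width. Scaling the objective by a
  positive integer only strengthens~(b). Take~$M$ and~$\Lambda$ as in
  the proof of Theorem~\ref{thm_np}, and let~$b$ and~$b'$ be the
  smallest integers with $\Lambda2^{-b}\le\eps/2$
  and~$\Lambda2^{-b'}\le\delta_b$. Both are polynomially bounded.

  Impose~$\|z\|\le M$. Keep the sign constraints on the complementary
  variables, model each complementarity constraint by a binary
  variable and~$M$, and relax all other inequalities by~$\delta_b$.
  Require each~$x_i$ to be a multiple of~$2^{-b'}$ by writing
  $$\textstyle x_i=-M+2^{-b'}\sum_{l=0}^{\log M+b'+1}2^l\chi_{il}\;,
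  \qquad\chi_{il}\in\{0,1\}\;.$$
  Every quadratic term is now a linear combination of variables~$z_j$
  and products~$\chi z_j$ with binary~$\chi$. Such a product equals a
  new variable~$w$ if and only if $|w|\le M\chi$
  and~$|z_j-w|\le M(1-\chi)$. We obtain a mixed-binary linear program
  of polynomial size.

  Each of its feasible solutions is $\delta_b$-feasible
  for~\eqref{cp}. By Theorem~\ref{thm_cp}(b), it has distance at
  most~$2^{-b}\le\eps$ from a feasible solution of~\eqref{cp}, and
  their objective values differ by at most~$\eps/2$. Conversely, take
  a feasible or optimal solution of~\eqref{cp} of norm at most~$M$ and
  round its $x$-part towards zero to multiples of~$2^{-b'}$. The
  result is feasible for the mixed-binary program, and the objective
  value changes by at most~$\delta_b\le\eps/2$. Together with
  Lemma~\ref{lem_kkt}, these two facts imply~(a) and~(b).
\end{proof}

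\section{Hardness for unbounded rank}\label{sec_hard}

We now show that the rank conditions in Theorem~\ref{thm_np} cannot be
weakened. By Lemma~\ref{lem_dec}, large slice rank forces a large
diagonal restriction. For the leader rank, the corresponding
obstructions are a single leader-dependent row and a single
leader-dependent column,
$$\textstyle\Row_\sigma:=\lambda_1\sum_{i=1}^\sigma x_iy_i\;,\qquad
\Col_\sigma:=y_1\sum_{i=1}^\sigma x_i\lambda_i\;.$$
A closely related inequality between ranks appears in the work of
Bri\"et et al.~\cite{briet}; we include a short constructive proof of
what we need.

\begin{lemma}\label{lem_rowcol}
  If~$T$ has leader rank greater than~$(\sigma-1)^2$, then it
  restricts to~$\Row_\sigma$ or to~$\Col_\sigma$, and such a
  restriction can be found in polynomial time.
\end{lemma}
\begin{proof}
  Let~$e_j$ denote unit vectors, and let~$X_l$ be the span of the
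  linear forms~$T(\cdot,e_j,e_l)$ for~$j=1,\dots,m$. The leader rank
  is the dimension of~$X_1+\dots+X_r$. If~$\dim X_l\ge\sigma$ for
  some~$l$, choose~$\sigma$ linearly independent
  forms~$T(\cdot,e_{j_i},e_l)$ and vectors~$u_i$ dual to them. Then
  $T(\sum_ix_iu_i,\sum_iy_ie_{j_i},\lambda_1e_l)=\Row_\sigma$.

  Otherwise, any~$\sigma-1$ of the spaces span a space of dimension at
  most~$(\sigma-1)^2$. So we can greedily choose~$l_1,\dots,l_\sigma$
  such that~$X_{l_i}$ is not contained
  in~$Y_i:=X_{l_1}+\dots+X_{l_{i-1}}$. Put~$v(t):=\sum_jt^je_j$. Modulo~$Y_i$,
  the form~$T(\cdot,v(t),e_{l_i})$ is a non-zero polynomial in~$t$ of
  degree at most~$m$. Hence, for some~$t\in\{1,\dots,\sigma m+1\}$, it
  lies in~$X_{l_i}\setminus Y_i$ for every~$i$. These~$\sigma$ forms
  are linearly independent, and with dual vectors~$u_i$ we get
  $T(\sum_ix_iu_i,y_1v(t),\sum_i\lambda_ie_{l_i})=\Col_\sigma$.
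\end{proof}

A diagonal tensor lets the follower perform many independent
multiplications in one response. A single row or column does not, but
in the pessimistic scenario each coupling constraint selects its own
worst response. In the following proof, we use this to apply the same
row or column to a different product in each pair of coupling
constraints.

\begin{theorem}\label{thm_hard}
  Let~$\mathcal T$ be a closed class, and consider the instances
  of~\eqref{blp} with interaction tensor in~$\mathcal T$. The decision
  version is $\ER$-complete
  \begin{itemize}
  \item[(i)] in both scenarios, even without coupling constraints, if
    the slice rank is unbounded on~$\mathcal T$;
  \item[(ii)] in the pessimistic scenario with arbitrarily many
    coupling constraints, if the leader rank is unbounded
    on~$\mathcal T$.
  \end{itemize}
  In both cases, for every~$\sigma\ge1$ there is an instance of
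  encoding length polynomial in~$\sigma$ for which every
  bilevel-correct~$M$ satisfies~$\log M\ge2^{\sigma-1}-1$. The
  conclusions for the pessimistic scenario with arbitrarily many
  coupling constraints already hold if only one row, or only one
  column, of~$W$ depends on~$x$.
\end{theorem}
\begin{proof}
  Membership in~$\ER$ follows from Lemma~\ref{lem_kkt}. For the lower
  bounds, we start from a system of linear constraints in
  variables~$x$, together with equations
  \begin{equation}\label{eq_mult}
    u_iv_i=w_i\;,\qquad i=1,\dots,\sigma\;.
  \end{equation}
  Here the~$u_i,v_i,w_i$ are pairwise different entries of~$x$, and
  the linear constraints include $0\le u_i\le1$ and~$v_i\ge0$.

  Solvability of such systems is $\ER$-hard. Indeed, it is $\ER$-hard
  to decide whether equations of the forms $\xi=1$, $\xi+\xi'=\xi''$,
  and~$\xi\xi'=1$ have a common solution with all variables
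  in~$[\frac12,2]$; see~\cite{aam}. An equation~$\xi\xi'=1$ is
  expressed by~\eqref{eq_mult} with~$u_i=\xi/2$, $v_i=\xi'$,
  and~$w_i=1/2$. For the bound on~$M$, we use instead the linear
  constraints
  \begin{equation}\label{eq_square}
    u_1=\tfrac12\;,\qquad v_i=u_i,~u_{i+1}=w_i\quad(i<\sigma)\;,\qquad w_\sigma=1\;.
  \end{equation}
  Together with~\eqref{eq_mult}, they have a unique solution, in
  which~$v_\sigma=2^{2^{\sigma-1}}$.

  We give the linear constraints to the leader and
  enforce~\eqref{eq_mult} in three different ways. All follower
  variables are non-negative, and the threshold is~$\alpha=0$.

  \emph{Diagonal construction.} Both players
  minimize~$\sum_i(e_i^++e_i^-)$, and the follower's constraints are
  $$y_i=v_i\;,\qquad u_iy_i+e_i^+-e_i^-=w_i\;,\qquad i=1,\dots,\sigma\;.$$
  There are no coupling constraints. The optimal response is unique
  and has value~$\sum_i|u_iv_i-w_i|$. In both scenarios, a vector~$x$
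  satisfying the linear constraints is thus $0$-admissible if and only
  if~\eqref{eq_mult} holds.

  \emph{Row construction.} Both objectives are zero, and the
  follower's constraints are
  $$\textstyle\sum_{i=1}^\sigma u_iy_i=y_0\;,\qquad
  y_i+y_i'=v_i\;,\qquad i=1,\dots,\sigma\;.$$
  Since~$0\le u_i\le1$, every feasible response satisfies, for
  each~$j=1,\dots,\sigma$,
  $$\textstyle y_0-\sum_{i\ge1,\,i\neq j}y_i\;\le\;u_jv_j\;\le\;y_0+y_j'\;.$$
  Both inequalities are tight for the response with~$y_j=v_j$
  and~$y_i=0$ for all other~$i\ge1$. Hence the coupling constraints
  $y_0-\sum_{i\ge1,\,i\neq j}y_i\le w_j\le y_0+y_j'$ hold for all
  responses if and only if~$w_j=u_jv_j$.

  \emph{Column construction.} Both objectives are zero, and the
  follower's constraints are
  $$u_iy_0=y_i\;,\qquad y_0-e_i^++e_i^-=v_i\;,\qquad i=1,\dots,\sigma\;.$$
  Every feasible response satisfies~$y_j=u_j(v_j+e_j^+-e_j^-)$ and
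  therefore
  $$y_j-e_j^+\;\le\;u_jv_j\;\le\;y_j+e_j^-\;.$$
  There is a feasible response with~$y_0=v_j$ and~$e_j^+=e_j^-=0$, for
  which both inequalities are tight. Hence the coupling constraints
  $y_j-e_j^+\le w_j\le y_j+e_j^-$ hold for all responses if and only
  if~$w_j=u_jv_j$.

  Up to variables that do not occur in them, the three interaction
  tensors are~$\Diag_\sigma$, $\Row_\sigma$, and~$\Col_\sigma$. In
  case~(i), the class~$\mathcal T$ contains all~$\Diag_\sigma$ by
  Lemma~\ref{lem_dec}. In case~(ii), by Lemma~\ref{lem_rowcol}, it
  contains infinitely many~$\Row_\sigma$ or infinitely
  many~$\Col_\sigma$, and being closed, it contains the entire
  respective family. This proves hardness. Finally, apply the
  constructions to~\eqref{eq_square}. In each of them, the unique
  solution of~\eqref{eq_mult} and~\eqref{eq_square} is the only
  optimal decision of the leader, and every feasible response to it
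  has an entry of size at least~$v_\sigma/2$. This gives the bound
  on~$M$.
\end{proof}

Together with Theorems~\ref{thm_np}, \ref{thm_m}, and~\ref{thm_milp},
this proves the dichotomy stated in the introduction.

\begin{remark}
  The $\ER$-hardness does not depend on closing a class under
  restrictions. Let $T_1,T_2,\dots$ be any tensors such that~$T_j$ has
  slice rank at least~$j$ and can be computed in time polynomial
  in~$j$. Then the problem is $\ER$-hard already for instances whose
  interaction tensor is some~$T_j$, padded with zeros. To see this,
  let~$T:=T_{\sigma^2+2\sigma}$ and use Lemma~\ref{lem_dec} to
  find~$U,V,Z$ with~$T(Ux,Vy,Z\lambda)=\Diag_\sigma$. In the diagonal
  construction, add leader variables~$\tilde x=Uu$ and non-negative
  follower variables~$\tilde y,p^+,p^-$ with
  $$\tilde y=Vy+y^\circ\;,\qquad T(\tilde x,\tilde y)-p^++p^-=T(\tilde x,y^\circ)\;.$$
  Here~$y^\circ$ is a constant vector so large that~$\tilde y\ge0$
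  holds automatically, which is possible because~$0\le y_i\le2$ in the
  hardness reduction. Each product~$u_iy_i$ equals the $i$-th entry
  of~$Z^\top(p^+-p^-)$ and can be replaced by it, after which the only
  bilinear terms are those of~$T$. The same substitution, based on
  Lemma~\ref{lem_rowcol}, works in the pessimistic scenario for
  sequences in which~$T_j$ has leader rank at least~$j$; in the column
  construction, one first adds the follower constraint~$y_0\le2$.
\end{remark}

\end{document}
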